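# The Exact Range of Long Step Sizes in a Viscosity Method for Variational Inequality Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Kang proved strong convergence of a parallel viscosity method for a strict pseudo-contraction and two variational inequalities with a common solution in a Hilbert space. Their mappings are $\alpha$- and $\beta$-inverse-strongly monotone, and their step sizes are at most $2\alpha$ and $2\beta$. Keeping the algorithm and the other hypotheses, we determine exactly how far these two bounds can be raised, in terms of the limiting weights and an upper bound for the relaxation parameters. For suitable relaxation parameters, one step size may exceed four times the corresponding constant, although the iteration mapping then need not be quasi-nonexpansive. For all raised bounds outside our range we construct a problem with unbounded iterates. The results hold for any finite family of two or more variational inequalities.

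2020 Mathematics Subject Classification: 47H05, 47H09, 47J25

Key words and phrases: Inverse-strongly monotone mapping, strict pseudo-contraction, variational inequality, viscosity approximation, step size.

## 1. Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Thus $y=P_Cw$ exactly when $y\in C$ and

$$\langle w-y,y-z\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$

A mapping $A:C\to H$ is *$\eta$-inverse-strongly monotone*, where $\eta>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

We write $VI(C,A)$ for the set of $p\in C$ such that $\langle Ap,z-p\rangle\ge0$ for all $z\in C$. By (1.1), it is the fixed point set of $P_C(I-\lambda A)$ for every $\lambda>0$.

A mapping $S:C\to C$, with fixed point set $F(S)$, is called

1. a *$\tau$-contraction* if it is $\tau$-Lipschitz with $\tau\in(0,1)$, and *nonexpansive* if it is $1$-Lipschitz;
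2. *quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in C$, $p\in F(S)$;
3. a *$k$-strict pseudo-contraction*, where $k\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$

The last inequality says that $I-S$ is $\frac{1-k}2$-inverse-strongly monotone. Putting $S_k=kI+(1-k)S$, we then have

$$S_k=P_C\big(I-(1-k)(I-S)\big),\qquad F(S)=VI(C,I-S).\tag{1.2}$$

Iterative methods for finding a point of $F(S)\cap VI(C,A)$ were developed by Takahashi and Toyoda [16], Iiduka and Takahashi [10], and Yao and Yao [18]. Using the viscosity technique of Moudafi [14], Qin and Kang obtained the following result.

**Theorem 1.1** ([15, Theorem 2.1]). *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, let $f:C\to C$ be a $\tau$-contraction, and let $S:C\to C$ be a $k$-strict pseudo-contraction. Suppose that $\mathcal F=F(S)\cap VI(C,A)\cap VI(C,B)\ne\emptyset$. Starting from $x_1\in C$, define*

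$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big[\delta_{1,n}S_kx_n+\delta_{2,n}P_C(x_n-\lambda_nAx_n)+\delta_{3,n}P_C(x_n-\mu_nBx_n)\big],\tag{1.3}$$

*where $\alpha_n,\beta_n,\gamma_n,\delta_{i,n}\in[0,1]$ and*

- (C1) $\alpha_n+\beta_n+\gamma_n=\delta_{1,n}+\delta_{2,n}+\delta_{3,n}=1$;
- (C2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C3) $a\le\lambda_n\le2\alpha$ *and* $b\le\mu_n\le2\beta$ *for some* $a,b>0$;
- (C4) $\lambda_{n+1}-\lambda_n\to0$ *and* $\mu_{n+1}-\mu_n\to0$;
- (C5) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (C6) $\delta_{i,n}\to\delta_i\in(0,1)$ *for* $i=1,2,3$.

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in\mathcal F$ satisfying*

$$\langle f(\bar x)-\bar x,x-\bar x\rangle\le0,\quad\forall x\in\mathcal F.\tag{1.4}$$

The upper bounds in (C3) make the three mappings in (1.3) nonexpansive. Bounds of this kind persist in later work, for example [7, 13]. Convergence theorems for sequences of strongly quasi-nonexpansive mappings [2, 6] avoid conditions such as (C4), but they require that no mapping of the sequence increase the distance to a solution.

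Longer steps are known to be possible when the iteration is under-relaxed. Abbas and Attouch [1] treated steps below $4\eta$ in continuous time. For the forward-backward algorithm in the same range, see Giselsson [9], Bartz, Dao and Phan [4], and Aragón-Artacho and Torregrosa-Belén [3]. For several mappings, the calculus in [4, Propositions 2.2, 2.4 and 2.5] gives the following.

**Theorem 1.2** ([4]). *Let $A_i:H\to H$ be $\eta_i$-inverse-strongly monotone and let $0<\lambda_i\le2\eta_iL_i$ for $1\le i\le m$. Let $\gamma>0$, and let $\delta_i>0$ have sum $1$. If*

$$\max_iL_i<2\qquad\text{and}\qquad\gamma\sum_{i=1}^m\frac{\delta_i}{2-L_i}<1,\tag{1.5}$$

*then $(1-\gamma)I+\gamma\sum_i\delta_iP_C(I-\lambda_iA_i)$ is averaged, that is, a proper convex combination of $I$ and a nonexpansive mapping.*

To our knowledge, (1.5) is the widest range that existing results offer for a scheme such as (1.3). We show that it is not the true range. Put

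$$\ell(L)=\frac1{2-L}\quad(0<L\le1),\qquad\ell(L)=L\quad(L\ge1),$$

and consider the conditions

- (D1) $\gamma\sum_{i=1}^m\delta_i\ell(L_i)<1$;
- (D2) $\sum_{i=1}^m\delta_i(2-L_i)t_i^2>0$ for every nonzero $t\in\mathbb R^m$ with $\sum_{i=1}^m\delta_it_i=0$.

Under the remaining hypotheses of Theorem 1.1, we prove that (D1) and (D2) imply strong convergence. When all $L_i\ge1$, that is, when none of the classical bounds is lowered, they are also necessary for convergence to hold for all problems and all admissible control sequences.

Our proof adds a correction term to the squared distance from a solution. For a single variational inequality in continuous time, Fukushima's regularized gap function [8] has been used in this way; see Xia, Leung and Wang [17]. Our correction couples all the variational inequalities and involves running averages of the projected points. Testing (1.1) against such averages is an instance of the multiplier idea of Zames and Falb [19], which was brought to the analysis of algorithms in [11]. The last step of the convergence proof is in the spirit of Maingé [12].

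Two lemmas will be used. The first collects known facts.

**Lemma 1.1.** *Let $A:C\to H$ be $\eta$-inverse-strongly monotone and put $G_\lambda=I-P_C(I-\lambda A)$. For $x,x'\in C$ and $\lambda,\mu>0$, the following hold.*

- (a) $\|G_\lambda x-G_\lambda x'\|\le(2+\lambda/\eta)\|x-x'\|$.
- (b) $\|G_\mu x-G_\lambda x\|\le|1-\mu/\lambda|\,\|G_\lambda x\|$.
- (c) *If $\lambda\le2\eta L$, then* $\langle G_\lambda x-G_\lambda x',x-x'\rangle\ge(1-L/2)\|G_\lambda x-G_\lambda x'\|^2$.
- (d) *$VI(C,A)$ is closed and convex. If $z_j\in C$, $z_j\rightharpoonup z$, $\inf_j\lambda_j>0$ and $G_{\lambda_j}z_j\to0$, then $z\in VI(C,A)$.*

*Proof.* Part (a) holds because $A$ is $1/\eta$-Lipschitz.

For (b), let $y=P_C(x-\lambda Ax)$. By (1.1), $y$ is also the projection of $y+\frac\mu\lambda(x-\lambda Ax-y)$. This point lies at distance $|1-\mu/\lambda|\,\|x-y\|$ from $x-\mu Ax$, and $P_C$ is nonexpansive.

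For (c), put $d=x-x'$, $g=G_\lambda x-G_\lambda x'$ and $a=\lambda(Ax-Ax')$. Two applications of (1.1) give $\langle g-a,d-g\rangle\ge0$. Hence

$$\langle g,d\rangle\ge\|g\|^2+\frac{\|a\|^2}{2L}-\langle a,g\rangle\ge\Big(1-\frac L2\Big)\|g\|^2.$$

For (d), the mapping $P_C(I-\eta A)$ is nonexpansive, so its fixed point set is closed and convex. By (b), $G_\eta z_j\to0$. Browder's demiclosedness principle [5, Corollary 4.28] gives $G_\eta z=0$. ∎

**Lemma 1.2.** *Let $m\ge2$ and $\delta_i,L_i>0$.*

- (a) *Condition* (D2) *holds if and only if either all $L_i<2$, or exactly one index $j$ has $L_j\ge2$ and*
$$(L_j-2)\sum_{i\ne j}\frac{\delta_i}{2-L_i}<\delta_j.$$
- (b) *If* (D2) *holds, it persists under small changes of the $L_i$, and there is $\kappa>0$ such that*
$$\sum_i\delta_i\Big(1-\frac{L_i}2\Big)\|e_i\|^2\ge\kappa\sum_i\|e_i\|^2$$
*for all $e_1,\dots,e_m\in H$ with $\sum_i\delta_ie_i=0$.*

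*Proof.* (a) If all $L_i<2$, then (D2) is clear. If two indices have $L_i\ge2$, a vector $t$ supported on them violates (D2). In the remaining case, put $s=\sum_{i\ne j}\delta_i/(2-L_i)$. When $\sum_i\delta_it_i=0$, the Cauchy–Schwarz inequality gives

$$\sum_{i\ne j}\delta_i(2-L_i)t_i^2\ge\delta_j^2t_j^2/s,$$

with equality if $t_i=1/(2-L_i)$ for $i\ne j$. Thus (D2) is equivalent to $\delta_j/s>L_j-2$.

(b) Persistence and the inequality for $H=\mathbb R$ follow from compactness of the unit sphere. For general $H$, apply the scalar inequality to the coordinates in an orthonormal basis of the span of the $e_i$. ∎

## 2. Main results

By (1.2), the fixed point problem is itself a variational inequality. We therefore treat a finite family of variational inequalities first and return to (1.3) in Theorem 2.3. Fix $m\ge2$, $\gamma\in(0,1)$, numbers $L_1,\dots,L_m>0$, and weights $\delta_1,\dots,\delta_m\in(0,1)$ with sum $1$.

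**Theorem 2.1.** *Let $A_i:C\to H$ be $\eta_i$-inverse-strongly monotone for $1\le i\le m$, with $\mathcal F=\bigcap_iVI(C,A_i)\ne\emptyset$, and let $f:C\to C$ be a $\tau$-contraction. Define*

$$\begin{cases}x_1\in C,\\ y_{i,n}=P_C(x_n-\lambda_{i,n}A_ix_n),\quad1\le i\le m,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\sum_{i=1}^m\delta_{i,n}y_{i,n},\quad n\ge1,\end{cases}\tag{2.1}$$

*where $\lambda_{i,n}>0$ and $\alpha_n,\beta_n,\gamma_n,\delta_{i,n}\in[0,1]$ satisfy, for each $i$,*

- (H1) $\alpha_n+\beta_n+\gamma_n=\delta_{1,n}+\dots+\delta_{m,n}=1$;
- (H2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (H3) $0<\liminf_n\lambda_{i,n}\le\limsup_n\lambda_{i,n}\le2\eta_iL_i$;
- (H4) $\lambda_{i,n+1}-\lambda_{i,n}\to0$;
- (H5) $0<\liminf_n\gamma_n\le\limsup_n\gamma_n\le\gamma$;
- (H6) $\delta_{i,n}\to\delta_i$.

*If* (D1) *and* (D2) *hold, then $\{x_n\}$ converges strongly to the unique solution $\bar x\in\mathcal F$ of* (1.4).

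*Proof.* The set $\mathcal F$ is closed and convex, and (1.4) says that $\bar x$ is the fixed point of the contraction $P_{\mathcal F}f$. So $\bar x$ exists and is unique.

Conditions (D1) and (D2) survive a small increase of $\gamma$ and of all $L_i$. After making such an increase and discarding finitely many terms, we may assume that $\lambda_{i,n}\le2\eta_iL_i$ and $\gamma_n\le\gamma$ for all $n$, and that these sequences are bounded away from $0$. Let $\kappa$ be given by Lemma 1.2(b), and put

$$J=\{i:L_i>1\},\qquad\ell_i=\ell(L_i),\qquad\bar\ell=\sum_i\delta_i\ell_i,\qquad c_i=1-\frac{L_i}2,\qquad\theta_n=\bar\ell\gamma_n.$$

By (D1), all $\theta_n$ lie in an interval $[\theta_*,\theta^*]\subset(0,1)$. Note that

$$c_i=\frac1{2\ell_i}\quad(i\notin J),\qquad c_i=\frac1{2\ell_i}-\frac{(L_i-1)^2}{2L_i}\quad(i\in J).\tag{2.2}$$

Fix any $p\in\mathcal F$ and translate the origin so that $p=0$. We usually suppress the index $n$, writing $x,y_i,\lambda_i,\theta$ for $x_n,y_{i,n},\lambda_{i,n},\theta_n$. The symbol $\delta_i$ always denotes the limit in (H6). For a quantity $q$ depending on $n$, we write $q^+$ for its next value and $\Delta q=q^+-q$. Define

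$$g_i=x-y_i,\qquad u=\frac1{\bar\ell}\sum_i\delta_ig_i,\qquad e_i=g_i-\ell_iu,\qquad\xi_i=\frac{\Delta e_i}\theta.$$

Then $\sum_i\delta_ie_i=\sum_i\delta_i\xi_i=0$.

For $i\in J$, the linear functional $\psi_i(z)=\langle A_i0,z\rangle$ is nonnegative on $C$. Put

$$N_i=g_i-\lambda_iA_ix,\qquad\nu_i=N_i+\lambda_iA_i0,\qquad a_i=g_i-\nu_i=\lambda_i(A_ix-A_i0).$$

By (1.1),

$$\langle N_i,y_i-z\rangle\ge0,\quad\forall z\in C.\tag{2.3}$$

Still for $i\in J$, define running averages $v_i\in C$ by $v_{i,1}=y_{i,1}$ and

$$v_i^+=\Big(1-\frac\theta{L_i}\Big)v_i+\frac\theta{L_i}y_i,$$

and set

$$h_i=\frac{v_i-y_i}{L_i},\qquad\zeta_i=h_i-u,\qquad E_i=-\langle N_i,h_i\rangle.$$

By (2.3), $E_i\ge0$. Finally, let

$$R=\|u\|^2+\sum_{i=1}^m\|e_i\|^2+\sum_{i\in J}\big(\|\nu_i\|^2+\|\zeta_i\|^2+\psi_i(y_i)+\psi_i(v_i)\big),$$

$$Z=\sum_{i\in J}\big(\|\zeta_i\|^2+E_i\big),\qquad M=R+\alpha_n(1+\|x\|^2).$$

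For a nonnegative sequence $\{b_n\}$, the symbols $O(b)$ and $o(b)$ denote scalars or vectors of norm at most $Kb_n$ and $\varepsilon_nb_n$, respectively, where $K$ is constant and $\varepsilon_n\to0$. This notation does not presuppose that $\{x_n\}$ is bounded. The argument has five steps.

**Step 1: Estimates for the increments.**

The vectors $u,e_i,g_i,\nu_i,a_i,\zeta_i,h_i$ are $O(\sqrt R)$, and $\psi_i(h_i)=O(R)$. Hence

$$E_i=\lambda_i\psi_i(h_i)-\langle\nu_i,h_i\rangle=O(R).\tag{2.4}$$

Since $\|f(x)-x\|\le\|f(0)\|+2\|x\|$, we have $\alpha_n(f(x)-x)=O(\sqrt{\alpha_nM})=o(\sqrt M)$. Together with (H6), this gives

$$\Delta x=\alpha_n(f(x)-x)-\gamma_n\sum_i\delta_{i,n}g_i=-\theta u+o(\sqrt M).\tag{2.5}$$

Let $G=I-P_C(I-\lambda_i^+A_i)$. By (H4), Lemma 1.1(b) and the definition of $a_i$,

$$\Delta g_i=Gx^+-Gx+o(\sqrt M),\qquad\Delta a_i=\lambda_i^+(A_ix^+-A_ix)+o(\sqrt M).$$

By (2.5) and Lemma 1.1(a), the vectors $\Delta g_i,\Delta a_i,\Delta\nu_i,\Delta y_i,\Delta u,\xi_i$ are therefore $O(\sqrt M)$. Lemma 1.1(c) and inverse-strong monotonicity now yield

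$$\langle\Delta g_i,\Delta x\rangle\ge\frac{\|\Delta g_i\|^2}{2\ell_i}+o(M)\quad(i\notin J),\tag{2.6}$$

$$\langle\Delta a_i,\Delta x\rangle\ge\frac{\|\Delta a_i\|^2}{2L_i}+o(M)\quad(i\in J).\tag{2.7}$$

Fix $i\in J$ and omit this index. From (2.3) we have $\langle N^+,\Delta y\rangle\ge0$. Since also $\psi(y^+)\ge0$,

$$-\psi(y)\le\psi(\Delta y)\le\langle\nu^+,\Delta y\rangle/\lambda^+.$$

Thus

$$\psi(\Delta y)=O(M).\tag{2.8}$$

Next, $v^+=v-\theta h$ gives

$$(L-\theta)h=Lh^++\Delta y.\tag{2.9}$$

Substituting $\Delta y=\Delta x-L\Delta u-\theta\xi$ and using (2.5), we find

$$\zeta^+=\Big(1-\frac\theta L\Big)\zeta+\frac\theta L\xi+o(\sqrt M).$$

By convexity of the squared norm,

$$L\,\Delta\big(\|\zeta\|^2\big)\le\theta\big(\|\xi\|^2-\|\zeta\|^2\big)+o(M).\tag{2.10}$$

**Step 2: There are a constant $\kappa_1>0$ and a sequence $W$ such that**

$$0\le W=O(R),\qquad\Delta W\le-\kappa_1Z+o(M).\tag{2.11}$$

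Again fix $i\in J$ and omit it. Since $\Delta g=\Delta a+\Delta\nu$ and $\Delta g=\Delta x-\Delta y$, inequality (2.7) gives

$$\begin{aligned}\langle\Delta g,\Delta x\rangle&\ge\frac{\|\Delta g-\Delta\nu\|^2}{2L}+\langle\Delta\nu,\Delta x\rangle+o(M)\\&=\frac{\|\Delta g\|^2+\|\Delta\nu\|^2}{2L}+\frac1L\langle\Delta\nu,\Delta y+(L-1)\Delta x\rangle+o(M).\end{aligned}$$

By (2.5), $\Delta x=\theta\zeta-\theta h+o(\sqrt M)$. Consequently,

$$\frac1\theta\langle\Delta g,\Delta x\rangle\ge\frac{\|\Delta g\|^2}{2L\theta}+X+Y+o(M),\tag{2.12}$$

where

$$X=\frac{\|\Delta\nu\|^2}{2L\theta}+\frac{L-1}L\langle\Delta\nu,\zeta\rangle,\qquad Y=\frac1L\Big\langle\Delta\nu,\frac{\Delta y}\theta-(L-1)h\Big\rangle.$$

Completing the square and applying (2.10), we obtain

$$X\ge-\frac{\theta(L-1)^2}{2L}\|\zeta\|^2\ge\frac{(L-1)^2}2\Delta\big(\|\zeta\|^2\big)-\frac{\theta(L-1)^2}{2L}\|\xi\|^2+o(M).\tag{2.13}$$

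To estimate $Y$, write $\Delta\nu=N^+-N+(\Delta\lambda)A0$. The last term contributes $o(M)$, by (H4), (2.8) and $\psi(h)=O(M)$. Using (2.9) in the inner product with $N^+$, we get

$$LY=\Big(\frac1\theta-\frac{L-1}{L-\theta}\Big)\langle N^+,\Delta y\rangle+\frac1\theta\langle N,-\Delta y\rangle+(L-1)\Big(\frac L{L-\theta}E^+-E\Big)+o(M).$$

The first two terms are nonnegative, by (2.3) and $\theta<1$. With $\sigma=\theta_*/L$, we have $L/(L-\theta)\ge1+\sigma$. Therefore

$$Y\ge\frac{L-1}L\big((1+\sigma)\Delta E+\sigma E\big)+o(M).\tag{2.14}$$

We now restore the index $i$. From (2.5) and $\sum_i\delta_i\xi_i=0$,

$$\frac1\theta\sum_i\delta_i\langle\Delta g_i,\Delta x\rangle=-\bar\ell\langle\Delta u,u\rangle+o(M),$$

$$\sum_i\frac{\delta_i\|\Delta g_i\|^2}{2\ell_i\theta}=\frac{\bar\ell}{2\theta}\|\Delta u\|^2+\theta\sum_i\frac{\delta_i}{2\ell_i}\|\xi_i\|^2.$$

Moreover, $\langle\Delta u,u\rangle+\frac1{2\theta}\|\Delta u\|^2\ge\frac12\Delta(\|u\|^2)$. Multiply (2.6) by $\delta_i/\theta$ and (2.12) by $\delta_i$, and sum over all indices. In view of (2.2), (2.13) and (2.14), the result is

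$$\Delta W_0+\theta\sum_{i=1}^m\delta_ic_i\|\xi_i\|^2+\sum_{i\in J}\frac{\delta_i(L_i-1)\sigma_i}{L_i}E_i\le o(M),$$

where

$$W_0=\frac{\bar\ell}2\|u\|^2+\sum_{i\in J}\delta_i\Big(\frac{(L_i-1)^2}2\|\zeta_i\|^2+\frac{(L_i-1)(1+\sigma_i)}{L_i}E_i\Big).$$

By Lemma 1.2(b) and (2.10),

$$\theta\sum_{i=1}^m\delta_ic_i\|\xi_i\|^2\ge\kappa\sum_{i\in J}\Big(L_i\Delta\big(\|\zeta_i\|^2\big)+\theta_*\|\zeta_i\|^2\Big)+o(M).$$

Together with (2.4), this proves (2.11) for $W=W_0+\kappa\sum_{i\in J}L_i\|\zeta_i\|^2$.

**Step 3: There are constants $K_0,\kappa_2>0$ such that $V=\frac12\|x\|^2+K_0W$ satisfies**

$$\Delta V\le\alpha_n\langle f(x)-x,x\rangle-\kappa_2R+o(M).\tag{2.15}$$

We claim that, for every $i$,

$$\langle g_i,x\rangle\ge\frac{\ell_i}2\|u\|^2+\langle u,e_i\rangle+c_i\|e_i\|^2+Q_i,\tag{2.16}$$

where $Q_i=0$ for $i\notin J$, while for $i\in J$

$$Q_i=\frac{\|\nu_i+(L_i-1)e_i\|^2}{2L_i}+\frac{\lambda_i}{L_i}\big(\psi_i(y_i)+(L_i-1)\psi_i(v_i)\big)-(L_i-1)\big(E_i+\langle\nu_i,\zeta_i\rangle\big).$$

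For $i\notin J$, this is Lemma 1.1(c) with $x'=0$. For $i\in J$, omit the index. Inverse-strong monotonicity and (2.3) with $z=0$ give

$$\begin{aligned}\langle g,x\rangle&=\langle a,x\rangle+\langle\nu,g\rangle+\langle\nu,y\rangle\\&\ge\frac{\|g-\nu\|^2}{2L}+\langle\nu,g\rangle+\lambda\psi(y)\\&=\frac L2\|u\|^2+\langle u,e\rangle+c\|e\|^2+\frac{\|\nu+(L-1)e\|^2}{2L}+(L-1)\langle\nu,u\rangle+\lambda\psi(y).\end{aligned}$$

By (2.4), $\langle\nu,u\rangle=\frac\lambda L(\psi(v)-\psi(y))-E-\langle\nu,\zeta\rangle$, and (2.16) follows.

Multiply (2.16) by $\delta_{i,n}$ and sum. The right side of (2.16) is $O(R)$, so on that side we may replace $\delta_{i,n}$ by $\delta_i$ at the cost of $o(M)$. Lemma 1.2(b) then gives

$$\sum_i\delta_{i,n}\langle g_i,x\rangle\ge\frac{\bar\ell}2\|u\|^2+\kappa\sum_i\|e_i\|^2+\sum_{i\in J}\delta_iQ_i+o(M).$$

Use the first expression in (2.5) for $\langle\Delta x,x\rangle$ and the second for $\|\Delta x\|^2$. We obtain

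$$\frac12\Delta\big(\|x\|^2\big)\le\alpha_n\langle f(x)-x,x\rangle-\frac{\theta(1-\theta)}2\|u\|^2-\gamma_n\Big(\kappa\sum_i\|e_i\|^2+\sum_{i\in J}\delta_iQ_i\Big)+o(M).$$

For $i\in J$, the expression $\kappa\|e_i\|^2+\frac{\delta_i}{2L_i}\|\nu_i+(L_i-1)e_i\|^2$ dominates a positive multiple of $\|e_i\|^2+\|\nu_i\|^2$. Also,

$$|\langle\nu_i,\zeta_i\rangle|\le s\|\nu_i\|^2+\frac{\|\zeta_i\|^2}{4s},\quad\forall s>0.$$

The numbers $\gamma_n$, $\lambda_i$ and $\theta(1-\theta)$ are bounded away from $0$. Choosing $s$ small, we thus find $\kappa_2,K_1>0$ with

$$\frac12\Delta\big(\|x\|^2\big)\le\alpha_n\langle f(x)-x,x\rangle-\kappa_2R+K_1Z+o(M).$$

Adding $K_0=K_1/\kappa_1$ times the inequality for $\Delta W$ in (2.11) proves (2.15).

**Step 4: The sequence $\{x_n\}$ is bounded.**

We have $\langle f(x)-x,x\rangle\le\langle f(0),x\rangle-(1-\tau)\|x\|^2$ and $\alpha_nV=\frac12\alpha_n\|x\|^2+o(R)$. Inserting the definition of $M$ into (2.15), we obtain a sequence $\varepsilon_n\to0$ such that, for large $n$,

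$$V_{n+1}\le\big(1-(1-\tau)\alpha_n\big)V_n+\alpha_n\big(\langle f(0),x_n\rangle+\varepsilon_n\big)-\frac{\kappa_2}2R_n.\tag{2.17}$$

Since $\|x_n\|^2\le2V_n$, there is a constant $K_2$ with $\langle f(0),x_n\rangle+\varepsilon_n\le\frac{1-\tau}2V_n+K_2$. Hence $V_{n+1}\le\max\{V_n,2K_2/(1-\tau)\}$ for large $n$. So $\{V_n\}$ and $\{x_n\}$ are bounded.

**Step 5: The sequence $\{x_n\}$ converges to $\bar x$.**

Take $p=\bar x$. After the translation, (1.4) reads $\langle f(0),z\rangle\le0$ for $z\in\mathcal F$. Given $\varepsilon>0$, there is $\rho>0$ such that

$$R_n\le\rho\quad\Longrightarrow\quad\langle f(0),x_n\rangle\le\varepsilon.$$

Otherwise there would be indices $n_j$ with $R_{n_j}\to0$ and $\langle f(0),x_{n_j}\rangle>\varepsilon$. A weak cluster point $z$ of $\{x_{n_j}\}$ would belong to $\mathcal F$ by Lemma 1.1(d) and would satisfy $\langle f(0),z\rangle\ge\varepsilon$, a contradiction.

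If $R_n>\rho$ and $n$ is large, then $\alpha_n\langle f(0),x_n\rangle\le\kappa_2R_n/2$ by Step 4. In either case, (2.17) gives

$$V_{n+1}\le\big(1-(1-\tau)\alpha_n\big)V_n+2\varepsilon\alpha_n$$

for large $n$. Since $\sum_n\alpha_n=\infty$, it follows that $\limsup_nV_n\le2\varepsilon/(1-\tau)$. As $\varepsilon$ is arbitrary, $V_n\to0$, and hence $x_n\to\bar x$. ∎

The next theorem provides the converse, including the boundary cases.

**Theorem 2.2.** *Suppose that $\gamma\sum_i\delta_iL_i\ge1$ or that* (D2) *fails. Then there are a closed convex cone $C$ in a separable Hilbert space, $\frac12$-inverse-strongly monotone mappings $A_i$ with $0\in\bigcap_iVI(C,A_i)$, a contraction $f:C\to C$, a point $x_1\in C$, and control sequences satisfying* (H1)–(H6), *for which the sequence* (2.1) *is unbounded. One can take $\gamma_n=\gamma$, $\delta_{i,n}=\delta_i$ and $\lambda_{1,n}=L_1$ for all $n$.*

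*Proof.* **Step 1: Finite-dimensional blocks.**

Fix an integer $j\ge1$. Put $\lambda_1=L_1$ and $\lambda_i=L_i+1/j$ for $i\ge2$. We construct a Euclidean space $X$, a closed convex cone $K\subset X$, a unit vector $e\in K$, nonexpansive mappings $T_i:X\to X$, and a real number $r$ with $|r|>1$, such that

$$\|T_i0\|\le2^{-j},\qquad0\in VI(K,I-T_i),\tag{2.18}$$

and, for all $x\in K\cap\mathbb Re$ with $\|x\|\le j$,

$$(1-\gamma)x+\gamma\sum_i\delta_iP_K\big(x-\lambda_i(x-T_ix)\big)=rx.\tag{2.19}$$

If $\gamma\sum_i\delta_iL_i\ge1$, take $X=K=\mathbb R$, $e=1$ and $T_i=-I$. Then $r=1-2\gamma\sum_i\delta_i\lambda_i<-1$.

Suppose instead that a vector $t$ violates (D2). It has a nonzero coordinate with index $i\ge2$, so

$$\sum_i\delta_it_i=0,\qquad\sum_i\delta_i(2-\lambda_i)t_i^2<0.\tag{2.20}$$

Perturb the points $(t_i,0,\dots,0)\in\mathbb R^{m-1}$ slightly so that they become affinely independent, and subtract their weighted mean. This gives affinely independent $d_1,\dots,d_m\in\mathbb R^{m-1}$ with

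$$\sum_i\delta_id_i=0,\qquad\sum_i\delta_i(2-\lambda_i)\|d_i\|^2<0.$$

Choose $\rho>0$ so small that the numbers $b_i=(\lambda_i/2-1)\|d_i\|^2-\rho$ satisfy $b:=\sum_i\delta_ib_i>0$. In $X=\mathbb R\times\mathbb R^{m-1}$, let $e=(1,0)$. For small $\varepsilon>0$, define

$$z_i=(1+\varepsilon^2b_i,\ \varepsilon d_i),\qquad\nu_i=(\lambda_i-1)\Big(-\frac{\varepsilon^2\|d_i\|^2}{1+\varepsilon^2b_i},\ \varepsilon d_i\Big),\qquad w_i=e+\frac{z_i+\nu_i-e}{\lambda_i}.$$

Direct computation gives, as $\varepsilon\to0$,

$$\langle\nu_i,z_i\rangle=0,\qquad\langle\nu_i,z_l\rangle=O(\varepsilon^2),\qquad\|w_i\|^2=1-\frac{2\rho}{\lambda_i}\varepsilon^2+O(\varepsilon^4).$$

The matrix with rows $(1+\varepsilon^2b_l,d_l)$ tends to an invertible matrix. Hence, for small $\varepsilon$, the equations

$$\langle q_i,z_l\rangle=j\,|\langle\nu_i,z_l\rangle|,\qquad1\le l\le m,$$

determine a vector $q_i=(q_i',q_i'')\in X$, and $(q_i',\varepsilon q_i'')=O(\varepsilon^2)$. In particular, $q_i=O(\varepsilon)$. Fix $\varepsilon$ so small that, in addition, $1+\varepsilon^2b_i>0$, $\|w_i\|\le1$ and $\|q_i\|\le2^{-j}\lambda_i$ for all $i$.

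Let $K$ be the convex cone generated by $z_1,\dots,z_m$, and put

$$T_ix=\langle x,e\rangle w_i-q_i/\lambda_i.$$

These mappings are nonexpansive. Every $z_i$ has positive first coordinate and $\sum_i\delta_iz_i=(1+\varepsilon^2b)e$, so $K\cap\mathbb Re=\{se:s\ge0\}$. For $x=se$ with $0\le s\le j$,

$$x-\lambda_i(x-T_ix)=sz_i+(s\nu_i-q_i).\tag{2.21}$$

The vector $s\nu_i-q_i$ is orthogonal to $z_i$ and has nonpositive inner product with every $z_l$. By (1.1), the projection of (2.21) onto $K$ is $sz_i$. This proves (2.19) with $r=1+\gamma\varepsilon^2b>1$. The case $s=0$ completes the proof of (2.18).

**Step 2: Assembly of the blocks.**

Denote the objects of Step 1 by $X^j,K^j,e^j,T_i^j,r_j,\lambda_i^j$. Let $H$ be the Hilbert direct sum of the spaces $X^j$, and let

$$C=\{x=(x^j)\in H:x^j\in K^j\text{ for all }j\}.$$

The projection $P_C$ acts componentwise. By (2.18), $T_ix=(T_i^jx^j)_j$ defines a nonexpansive mapping of $H$. Thus $A_i=I-T_i$ is $\frac12$-inverse-strongly monotone, and $0\in VI(C,A_i)$. The mapping

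$$f(x)=\tfrac12\big(0,\ \|x^1\|e^2,\ \|x^2\|e^3,\dots\big)$$

is a $\frac12$-contraction of $C$. Take $x_1=(e^1,0,0,\dots)$, $\gamma_n=\gamma$, $\delta_{i,n}=\delta_i$ and $\beta_n=1-\gamma-\alpha_n$.

We choose the remaining parameters in stages. At the start of stage $j$, the $j$th component of the iterate is a positive multiple of $e^j$, and all later components vanish. During this stage we use $\lambda_{i,n}=\lambda_i^j$.

Take $\alpha_n=0$ as long as the $j$th component has norm at most $j$. By (2.19), each such step multiplies that component by $r_j$. By (2.18), the later components stay zero. After finitely many steps, the $j$th component therefore has norm greater than $j$.

End the stage with one step in which $\alpha_n=(1-\gamma)/(j+1)$. This makes component $j+1$ a positive multiple of $e^{j+1}$ and leaves the later components zero, so the next stage can begin.

We have $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\lambda_{i,n}\to L_i$. Hence (H1)–(H6) hold with $\eta_i=\frac12$, while $\{x_n\}$ is unbounded. ∎

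We can now determine how far the bounds in Theorem 1.1 may be raised.

**Theorem 2.3.** *Fix $\gamma\in(0,1)$, weights $\delta_1,\delta_2,\delta_3\in(0,1)$ with sum $1$, and $L_2,L_3\ge1$. Consider the condition*

- (C3′) $\inf_n\lambda_n>0$, $\ \inf_n\mu_n>0$, $\ \limsup_n\lambda_n\le2\alpha L_2$, $\ \limsup_n\mu_n\le2\beta L_3$ *and* $\limsup_n\gamma_n\le\gamma$.

*The following statements are equivalent.*

(i) *Theorem 1.1 holds with* (C3′) *in place of* (C3), *for all $H,C,A,B,S,f,x_1$ and all control sequences whose weights tend to $\delta_1,\delta_2,\delta_3$.*

(ii) *Both of the following inequalities hold:*

$$\gamma(\delta_1+\delta_2L_2+\delta_3L_3)<1,\tag{2.22}$$

$$\delta_3(2-L_2)+\delta_2(2-L_3)>\max\{0,\,-\delta_1(2-L_2)(2-L_3)\}.\tag{2.23}$$

*Proof.* Take $m=3$ and $L_1=1$. Then (2.22) is (D1). Put $s_i=\delta_it_i$ and $r_i=(2-L_i)/\delta_i$. After elimination of $s_2=-s_1-s_3$, the quadratic form in (D2) becomes

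$$(r_1+r_2)s_1^2+2r_2s_1s_3+(r_2+r_3)s_3^2.$$

It is positive definite exactly when $r_2+r_3>0$ and $r_1r_2+r_1r_3+r_2r_3>0$. These two inequalities are (2.23).

Assume (ii). By (1.2), the algorithm (1.3) is (2.1) with $A_1=I-S$, $\eta_1=(1-k)/2$, $\lambda_{1,n}=1-k$, $A_2=A$ and $A_3=B$. Conditions (C1), (C2) and (C5) imply $\liminf_n\gamma_n>0$. So Theorem 2.1 gives (i).

If (ii) fails, take the example of Theorem 2.2, in which $\lambda_{1,n}=1$. Put $S=P_C(I-A_1)$, $k=0$, $A=A_2$ and $B=A_3$. Then $S$ is a nonexpansive self-mapping of $C$ with $F(S)=VI(C,A_1)$, and (2.1) coincides with (1.3). Since $\beta_n\to1-\gamma$, condition (C5) holds. Hence (i) fails. ∎

**Remark 2.1.** These theorems compare with earlier results as follows.

1. Theorem 1.1 is the case $L_2=L_3=1$, $\gamma=\limsup_n\gamma_n$ of Theorem 2.3. Then (2.22) and (2.23) hold automatically.

2. Since $L<1/(2-L)$ for $1<L<2$, conditions (D1) and (D2) are strictly weaker than (1.5). For example, let $\delta_i=\frac13$, $\gamma=\frac12$ and $L_3=1$. Theorem 1.1 allows $\lambda_n\le2\alpha$, and (1.5) allows steps below $\frac72\alpha$. By Theorem 2.3, the exact threshold is $5\alpha$. With $L_3=1$, any prescribed $L_2$ is admissible when $\delta_2$ is close enough to $1$ and $\gamma$ is small enough.

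3. For $\lambda>4\alpha$, under-relaxation does not in general make the iteration mapping quasi-nonexpansive. Indeed, (2.20) can be satisfied with $m=2$ and $\lambda_1=\lambda_2=\lambda>2$. The construction following (2.20) then gives a cone $K$ and a $\frac12$-inverse-strongly monotone $A$ with $0\in VI(K,A)$ and $\langle P_K(e-\lambda Ae),e\rangle>1$: take $A=I-T_i$ for an index with $b_i>0$. With $S=I$ and $B=0$, the iteration mapping $I+\gamma\delta_2(P_K(I-\lambda A)-I)$ moves $e$ farther from the solution $0$ for every $\gamma>0$.

**Remark 2.2.** The direct sum and the special choice of $\{\alpha_n\}$ in Theorem 2.2 serve to include the boundary cases. Beyond the boundary, convergence to $\bar x$ already fails in finite dimensions, with constant steps $\lambda_i=L_i$ and any null sequence $\alpha_n\in[0,1-\gamma]$. Take $\gamma_n=\gamma$, $\delta_{i,n}=\delta_i$, $x_1=e$ and $f=0$, so that $\bar x=0$.

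If $\gamma\sum_i\delta_iL_i>1$, the one-dimensional block gives $x_{n+1}=(r-\alpha_n)x_n$ with $r<-1$.

If (2.20) holds with $\lambda_i=L_i$, replace $K$ by the simplex with vertices $0,z_1,\dots,z_m$. Choose $q_i$ with $\langle q_i,z_i\rangle=0$ and with $\langle q_i,z_l\rangle$ sufficiently large for $l\ne i$. Checking (1.1) at the vertices shows that the projection of (2.21) is $\min\{s,1\}z_i$ for $0\le s\le1+\varepsilon^2b$. Hence $x_n=s_ne$ with $s_n>0$ and

$$s_{n+1}\ge(1-\alpha_n+\gamma\varepsilon^2b)\min\{s_n,1\}.$$

Thus $\min\{s_n,1\}$ is eventually nondecreasing, and $x_n\not\to0$.

**Remark 2.3.** Condition (D2) is necessary for all positive $L_i$, and (D1) is necessary when all $L_i\ge1$. If all $L_i\le1$, both conditions hold automatically. When some $L_i$ are below $1$ and others are above $1$, we do not decide the case in which (D2) holds and $\gamma\sum_i\delta_iL_i<1\le\gamma\sum_i\delta_i\ell(L_i)$.

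## 3. Applications

Inequality (2.15) also applies without the viscosity term. It yields weak convergence, with long steps, of a relaxed form of the parallel projection method considered in [7].

**Theorem 3.1.** *Retain the hypotheses of Theorem 2.1, including* (D1) *and* (D2), *but replace* (H2) *by $\alpha_n=0$ for all $n$. Then $\sum_n\|x_n-y_{i,n}\|^2<\infty$ for each $i$, and $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

*Proof.* Steps 1–3 of the proof of Theorem 2.1 hold for every $p\in\mathcal F$ and do not use $\sum_n\alpha_n=\infty$. Now $M=R$, so (2.15) gives $V_{n+1}\le V_n-\frac{\kappa_2}2R_n$ for large $n$. Hence $\{V_n\}$ converges and $\sum_nR_n<\infty$, which proves the first assertion.

Since $W_n=O(R_n)\to0$, the limit of $\|x_n-p\|$ exists for every $p\in\mathcal F$. All weak cluster points belong to $\mathcal F$ by Lemma 1.1(d). If $p$ and $q$ are two of them, then $\langle x_n,p-q\rangle$ converges, so $\langle p,p-q\rangle=\langle q,p-q\rangle$. Thus $p=q$. ∎

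Our second application concerns the convex feasibility problem of [15, Theorem 3.3], where each step size is at most twice the corresponding constant. We find the exact threshold for this common factor.

**Theorem 3.2.** *Fix $m\ge2$, $\gamma\in(0,1)$, weights $\delta_1,\dots,\delta_m\in(0,1)$ with sum $1$, and $c\ge2$. Put*

$$c^*=\min\Big\{\frac{2(1-\gamma\delta_1)}{\gamma(1-\delta_1)},\ \omega\Big\},\qquad\omega=\begin{cases}2+2/\delta_1,&m=2,\\4,&m\ge3.\end{cases}$$

*Let $S:C\to C$ be a $k$-strict pseudo-contraction, let $A_i:C\to H$ be $\eta_i$-inverse-strongly monotone for $2\le i\le m$, and let $f:C\to C$ be a contraction. Suppose that $\mathcal F=F(S)\cap\bigcap_{i=2}^mVI(C,A_i)\ne\emptyset$. Starting from $x_1\in C$, define*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\Big[\delta_1S_kx_n+\sum_{i=2}^m\delta_iP_C(x_n-\lambda_{i,n}A_ix_n)\Big],$$

*where the control sequences satisfy* (H1)–(H5) *with $\delta_{i,n}=\delta_i$, and with $L_i=c/2$ for $i\ge2$.*

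*If $c<c^*$, then $\{x_n\}$ converges strongly to the solution $\bar x\in\mathcal F$ of* (1.4). *If $c\ge c^*$, there are data and control sequences satisfying these assumptions for which $\{x_n\}$ is unbounded.*

*Proof.* Put $L_1=1$. Condition (D1) reads $\gamma\big(\delta_1+(1-\delta_1)c/2\big)<1$. By Lemma 1.2(a), condition (D2) is equivalent to $c<\omega$. So the two conditions hold together exactly when $c<c^*$. Both assertions now follow from Theorems 2.1 and 2.2, with $S$ treated as in the proof of Theorem 2.3. ∎
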